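# The Price of Counting: Tight Cost Bounds for Substructure Counting in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting substructures is a standard test of expressive Graph Neural Networks (GNNs), and many architectures pass it by exchanging messages between tuples of vertices. It has remained open how many messages are *necessary*. In this paper, we give unconditional answers for equivariant networks with arbitrary order, depth, width and nonlinearity, which may choose their tuples adaptively. For subgraph counting on graphs of size $m$, we classify all patterns that admit subquadratic cost. They are exactly the patterns that 2-FWL can count, and each has optimal cost $\Theta(m^{2-1/s})$ for an explicit integer $s$. For induced counting, every $k$-vertex pattern has optimal cost $\Theta(m^{k/2})$. On graphs with $n$ vertices and maximum degree $d$, cycles and paths of any length $k\ge3$ have optimal cost $\Theta(nd^{\lceil k/2\rceil})$. In particular, no network of cost $o(m^{3/2})$ counts a subgraph that ordinary message passing cannot, and 6-cycles can be counted more cheaply than in existing dedicated architectures.

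## 1 Introduction

Message Passing GNNs (MPNNs) run in linear time but cannot count triangles (Chen et al., 2020). This has led to many stronger architectures, whose counting power is now well understood. For example, the $k$-dimensional Folklore Weisfeiler-Lehman test ($k$-FWL) counts a pattern exactly when all its homomorphic images have treewidth at most $k$ (Neuen, 2024; Lanzinger & Barceló, 2024; Zhang et al., 2024).

However, such results fix the architecture, and so cannot tell whether its cost is justified. Order is a poor proxy for cost, since a high-order network may touch few tuples. It may restrict attention to short walks, or treat hubs differently from other vertices. Morris et al. (2024, Challenge II.5) therefore asked for complexity lower bounds that hold for every GNN with a prescribed ability, such as counting a given substructure. We study the counting form of their question: *how many messages does the best possible GNN need in order to count a pattern?*

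**Our contributions.** We allow any equivariant update on tuples and charge only for the tuples that carry a feature or a message. The optimal costs are as follows.

| Task | Optimal cost |
|---|---|
| Subgraphs that 2-FWL can count | $\Theta(m^{2-1/s(F)})$, with $s(F)$ explicit |
| All other subgraphs | $\Omega(m^2)$, exponent known within a factor of 2 |
| Any induced subgraph on $k\ge2$ vertices | $\Theta(m^{k/2})$ |
| Cycles and paths with $k\ge3$ edges | $\Theta(nd^{\lceil k/2\rceil})$ |

The lower bounds use no complexity hypothesis and hold on unlabeled graphs. The upper bounds are attained at constant depth.

**Implications.** **First**, there is a gap above linear cost, in which no new subgraph becomes countable. **Second**, the subgraph counting power of 2-FWL is characterized by cost alone. **Third**, the known cost bounds for cycle-counting GNNs can be improved by polynomial factors, and our improvements are optimal.

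## 2 Preliminary

**Notations.** Graphs are finite, simple and unlabeled. The *size* of $G$ is $|V_G|+|E_G|$. Double braces denote multisets, and $\mathsf{tw}$ denotes treewidth. The pattern $F$ is fixed, and hidden constants depend only on $F$.

**Homomorphisms and subgraph counts.** Let $\hom(F,G)$, $\mathsf{sub}(F,G)$ and $\mathsf{ind}(F,G)$ count the homomorphisms, copies and induced copies of $F$ in $G$. A *quotient* of $F$ is obtained by partitioning $V_F$ into independent sets and identifying the vertices in each set. Write $\tau(F)$ for the largest treewidth of a quotient. In the product $G\times K$, two pairs are adjacent if they are adjacent in both coordinates.

**Fact 2.1** (Lovász, 2012; Curticapean et al., 2017). *Let $F$ have $k$ vertices. Take all graphs up to isomorphism.*

a) *$\mathsf{sub}(F,\cdot)$ is a linear combination of the functions $\hom(L,\cdot)$ over the quotients $L$ of $F$, with all coefficients nonzero.*

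b) *$\mathsf{ind}(F,\cdot)$ is a linear combination of functions $\hom(L,\cdot)$ with $|V_L|\le k$. The coefficient of $K_k$ is nonzero. If $F$ is connected, so is every $L$ that occurs.*

c) *$\hom(L,G\times K)=\hom(L,G)\hom(L,K)$. The matrix $(\hom(L,K))_{L,K}$, indexed by graphs with at most $k$ vertices, is invertible.*

**Graph neural networks.** A network of order $r\ge2$ gives each tuple $\mathbf u$ of at most $r$ vertices a feature $\chi_G^{(t)}(\mathbf u)$ at layer $t$. The special feature $\bot$ means that the tuple is *inactive*. Initially, the empty tuple, the vertices and the ordered edges have feature $1$, and all other tuples are inactive.

The *view* of $\mathbf u$ records which of its entries are equal. It also lists the features $\chi_G^{(t)}(u_{i_1},\dots,u_{i_p})$ for all index sequences with $0\le p\le r$. A layer computes

$$\chi_G^{(t+1)}(\mathbf u)=\Phi_t\Big(\mathsf{view}_G^{(t)}(\mathbf u),\ \{\!\{\chi_G^{(t)}(\mathbf u,w):w\in V_G\}\!\}\Big),\tag{1}$$

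where the multiset is empty if $|\mathbf u|=r$. The functions $\Phi_t$ are arbitrary and may activate or deactivate tuples. The output is the final feature of the empty tuple. By induction, isomorphisms preserve all features.

A message is represented by a feature on the tuple of vertices it involves. For instance, a message from $(u,w)$ to $(u,v)$ is stored on $(u,v,w)$. With this convention, MPNNs activate $O(m)$ tuples. Subgraph GNNs and Local 2-GNNs activate $O(nm)$, and $k$-FWL activates $O(n^{k+1})$. The definition also covers networks on cliques, rings or paths of bounded size, and learned equivariant rules for selecting tuples. Structural encodings must be computed inside the network, since otherwise the count could be supplied as an input.

## 3 Counting Cost of Graph Neural Networks

### 3.1 Counting cost

**Definition 3.1.** The *cost* of a network on $G$ is the largest number of tuples active in one layer. A network *counts* a graph function $f$ on a class of graphs if its output determines $f$ on that class. Let $\mathsf{cost}_f(m)$ be the least worst-case cost of counting $f$ on graphs of size at most $m$. Define $\mathsf{cost}_f(n,d)$ likewise for graphs with at most $n$ vertices and maximum degree at most $d$.

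The network, including its order and depth, may depend on $m$, or on $n$ and $d$. Only the widest layer is charged, so our lower bounds also apply to the total number of features and messages.

### 3.2 Main results

The answer for subgraph counts depends on a short list of graphs. Let $T$ be the graph consisting of the three paths $ac_1b$, $ac_2b$ and $axyb$.

**Definition 3.2.** The *basic graphs* and their *indices* are:

| Basic graph | $K_2$ | $C_j$ ($j\ge3$) | $K_{2,\ell}$ ($\ell\ge3$) | $T$ |
|---|---|---|---|---|
| Index | $1$ | $\lceil j/2\rceil$ | $\ell$ | $5$ |

Let $s(F)$ be the largest index of a basic graph that is an induced subgraph of some quotient of $F$.

**Theorem 3.3.** *Let $F$ have at least one edge, and let $f=\mathsf{sub}(F,\cdot)$.*

a) *If $\tau(F)\le2$, then $\mathsf{cost}_f(m)=\Theta(m^{2-1/s(F)})$.*

b) *If $\tau(F)\ge3$, then $\mathsf{cost}_f(m)$ is $\Omega(m^{(\tau(F)+1)/2})$ and $O(m^{\tau(F)+1})$. In particular, it is $\Omega(m^2)$.*

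c) *On arbitrary graphs with at most $n$ vertices, $\mathsf{cost}_f(n,n)=\Theta(n^{\tau(F)+1})$.*

The proof has three parts, given in Appendix C. First, we construct two graphs whose counts differ because of a parity twist. A tuple can help to detect the twist only if its orbit under automorphisms is large, and a network that activates a tuple must activate its whole orbit. Second, we show that when $\tau(F)\le2$, every quotient is assembled from basic graphs along cliques. Third, we build a matching network for each basic graph and glue these networks together.

**Discussions with Bringmann & Gorbachev (2024).** They classify the *colored* patterns that can be listed, or optimized over, in subquadratic time. Their exponents agree with ours on the basic graphs, and we follow them in decomposing along clique separators. Their lower bounds apply to all algorithms but are conditional. Ours concern equivariant networks and uncolored counts, and are unconditional. Neither kind of bound implies the other, since our networks have unlimited depth and unlimited computation at each tuple.

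### 3.3 Extending to induced subgraphs

For induced counts, the cost depends only on the number of vertices of the pattern.

**Theorem 3.4.** *Let $F$ have $k\ge2$ vertices, and let $f=\mathsf{ind}(F,\cdot)$. Then $\mathsf{cost}_f(m)=\Theta(m^{k/2})$. If $F$ is connected, then $\mathsf{cost}_f(n,d)=\Theta(nd^{k-1})$ for all sufficiently large $d$ and all $n\ge d$.*

### 3.4 Extending to cycles and paths of any length

Cycle-counting architectures are usually compared by their dependence on the maximum degree. We determine the best possible dependence.

**Theorem 3.5.** *Let $F$ be the cycle or the path with $k\ge3$ edges, and let $f=\mathsf{sub}(F,\cdot)$. Then $\mathsf{cost}_f(n,d)=\Theta(nd^{\lceil k/2\rceil})$ for all sufficiently large $d$ and all $n\ge d^{\lceil k/2\rceil-1}$.*

Both extensions are proved in Appendix D. All lower bounds carry over to node-level and edge-level counts, whose sums determine the graph-level count.

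## 4 Implications

### 4.1 Two thresholds in cost

MPNNs count $\mathsf{sub}(F,\cdot)$ iff every quotient of $F$ is a forest, and 2-FWL does so iff $\tau(F)\le2$ (Zhang et al., 2024). A quotient that is not a forest has an induced cycle, which gives $s(F)\ge2$. Theorem 3.3 therefore yields the following.

**Corollary 4.1.** *Let $F$ have at least one edge, and let $f=\mathsf{sub}(F,\cdot)$.*

a) *$\mathsf{cost}_f(m)=o(m^{3/2})$ iff MPNNs can count $f$.*

b) *$\mathsf{cost}_f(m)=o(m^2)$ iff 2-FWL can count $f$.*

Both thresholds are sharp. By Theorem 3.4, triangles cost $\Theta(m^{3/2})$ and 4-cliques cost $\Theta(m^2)$.

### 4.2 Optimal cycle counting

**Example 4.2.** The optimal costs for short cycles are:

| | $C_3,C_4$ | $C_5,C_6$ | $C_7$ | $C_8$ |
|---|---|---|---|---|
| Size $m$ | $\Theta(m^{3/2})$ | $\Theta(m^{5/3})$ | $\Theta(m^{7/4})$ | $\Omega(m^2)$ |
| Degree $d$ | $\Theta(nd^2)$ | $\Theta(nd^3)$ | $\Theta(nd^4)$ | $\Theta(nd^4)$ |

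To check the first row, note that a shortest closed walk covering all edges of $K_4$ has length 8. Hence $K_4$ is a quotient of $C_8$, while no quotient of a shorter cycle has a $K_4$ minor. Covering $K_{2,\ell}$ takes at least $2\ell$ steps. Covering $T$ takes at least 8, since $T$ has 7 edges and is not Eulerian. Thus $s(C_k)=\lceil k/2\rceil$ for $k\le7$.

**Discussions with prior work.** For 6-cycles, Zhou et al. (2023) achieve time $O(nd^4)$, improving on the $O(nd^5)$ of I²-GNN (Huang et al., 2023). The optimum is $\Theta(nd^3)$. Local 2-GNN counts cycles of length up to 7 at cost $O(nm)$ (Zhang et al., 2024). This is quadratic on sparse graphs, where the optimum is $\Theta(m^{7/4})$.

## 5 Conclusion

We have determined the number of messages that equivariant networks need for every induced pattern, every subquadratic subgraph pattern, and, in terms of the degree, every cycle and path. The optimal networks choose their tuples using only adjacency and vertex degrees. For these tasks, no more elaborate selection rule can improve the worst-case cost by more than a constant factor.

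## Appendix A: More Related Work

**Lower bounds.** Tahmasebi et al. (2023) give an information-theoretic bound for a class of substructure-counting encoders, and a bound conditional on the Exponential Time Hypothesis. Unconditional bounds are known for semiring circuits (Fan et al., 2024) and symmetric algebraic circuits (Dawar et al., 2025). These models do not have arbitrary nonlinear updates. Arvind et al. (2020) initiated a systematic study of the subgraph counts determined by 2-FWL.

**Techniques.** Our parity gadget is due to Cai et al. (1992) and Fürer (2001), and its homomorphism counts were analyzed by Roberson (2022). We combine it with clique embeddings, which Fan et al. (2023) and Bringmann & Gorbachev (2024) use for conditional bounds. The passage from homomorphism counts to subgraph counts is the product argument of Seppelt (2023) and Zhang et al. (2024). The upper bounds adapt degree splitting (Alon et al., 1997) and counting in halves (Björklund et al., 2009).

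## Appendix B: Limitations and Open Directions

**Beyond quadratic cost.** For general patterns with $\tau(F)\ge3$, we determine the exponent of $\mathsf{sub}(F,\cdot)$ in $n$ exactly. We determine its exponent in $m$ only within a factor of 2.

**Scope of the model.** We count features and messages. We do not bound the memory of an implementation that streams its messages, or the time of one that avoids forming them through fast matrix multiplication. The model excludes pooling that creates new nodes for clusters of unbounded size. It also excludes random node identifiers, with which networks using linearly many messages are universal (Abboud et al., 2021).

## Appendix C: Proof of Theorem 3.3

### C.1 Part 1: lower bounds

Let $L$ be a connected graph with at least one edge. A *bramble* $\mathcal B$ is a nonempty family of nonempty subsets of $V_L$ such that $L[B\cup B']$ is connected for all $B,B'\in\mathcal B$, including $B=B'$. A *hitting set* is a set that meets every member of $\mathcal B$.

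Fix a bramble. Also fix sets $A_1,\dots,A_\kappa\subseteq V_L$, called *registers*, with positive integer *moduli* $N_1,\dots,N_\kappa$. Registers may be repeated. Put

$$W(S)=\prod_{i:\,A_i\cap S\ne\emptyset}N_i,\qquad W^*=\min\{W(S):S\text{ is a hitting set}\}.$$

**Definition C.1.** Let $a\in V_L\cup\{0\}$, where $0$ is a new symbol. The vertices of $P_a$ are the triples $(v,X,z)$ such that:

- $v\in V_L$;
- $X$ is a set of edges incident with $v$, and $|X|$ is odd iff $v=a$;
- $z\in\prod_{i:\,v\in A_i}\mathbb Z_{N_i}$.

Vertices $(u,X,z)$ and $(v,X',z')$ are adjacent if $uv\in E_L$, the edge $uv$ lies in both or neither of $X$ and $X'$, and $z,z'$ agree on their common coordinates.

Fix any graph $K$ and let $G_a=P_a\times K$. Call $v$ the *base* of the vertex $((v,X,z),y)$. The vertices with base $v$ form the *fiber* of $v$. Its cardinality does not depend on $a$, because $v$ has positive degree. We use two kinds of isomorphisms, both of which preserve fibers.

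- **Translations.** The group $\prod_i\mathbb Z_{N_i}$ acts on $G_a$ by addition on the $z$-coordinates. A tuple whose set of bases is $S$ has an orbit of size $W(S)$.
- **Flips.** Take a path in $L$ from $a$ to $b$. At each vertex with base $v$, toggle in $X$ the path edges incident with $v$. This is an isomorphism $G_a\to G_b$ that fixes every vertex whose base is off the path.

**Lemma C.2.** *Let $a\in V_L$. A network with cost less than $W^*$ on both $G_0$ and $G_a$ has the same output on them.*

*Proof.* By flips, the cost is less than $W^*$ on every $G_b$. Call a tuple *heavy* if its bases form a hitting set. A heavy tuple has at least $W^*$ translates, all with the same feature. So heavy tuples are inactive in every layer on all these graphs.

We prove the following by induction on $t$. For every $B\in\mathcal B$, every $b\in B$, and every tuple $\mathbf u$ with no base in $B$,

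$$\chi^{(t)}_{G_0}(\mathbf u)=\chi^{(t)}_{G_b}(\mathbf u).\tag{2}$$

Such a tuple belongs to both graphs and has the same adjacencies in both. This gives the case $t=0$.

Assume (2) at layer $t$, and fix $B,b,\mathbf u$. The two views of $\mathbf u$ agree, since tuples formed from its entries also avoid $B$. It remains to compare the multisets in (1), which we do one fiber at a time. Let $S$ be the set of bases of $\mathbf u$, and let $w$ range over the fiber of $v$.

- Suppose $S\cup\{v\}$ is a hitting set. Then all tuples $(\mathbf u,w)$ are inactive, and both graphs have equally many of them.
- Otherwise, $S\cup\{v\}$ avoids some $B'\in\mathcal B$. Pick $b'\in B'$ and a path from $b$ to $b'$ inside $B\cup B'$. The path avoids $S$, so its flip fixes $\mathbf u$. Hence the fiber contributes the same multiset in $G_b$ as in $G_{b'}$. By (2) applied to $B'$, $b'$ and $(\mathbf u,w)$, it contributes the same multiset in $G_{b'}$ as in $G_0$.

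This proves (2) at layer $t+1$. Finally, apply (2) to the empty tuple and use $G_b\simeq G_a$. ∎

**Lemma C.3.** *For $a\in V_L$, we have $\hom(L,P_0)>\hom(L,P_a)$.*

*Proof.* Prescribe the base and the $z$-coordinate of the image of each vertex of $L$, consistently with the adjacency rule. The choices of $X$-coordinates that give a homomorphism are the solutions of a linear system over $\mathbb F_2$. The system for $P_0$ is homogeneous, and the system for $P_a$ has the same coefficient matrix. So the first has at least as many solutions as the second.

Now prescribe base $v$ and $z=0$ for each $v\in V_L$. A solution for $P_a$ would be a subgraph of $L$ in which only $a$ has odd degree. No such subgraph exists, so the inequality is strict. ∎

**Proposition C.4.** *Let $f=\sum_J\alpha_J\hom(J,\cdot)$, where $J$ ranges over the non-isomorphic graphs with at most $k$ vertices, and suppose $\alpha_L\ne0$. Then there are two graphs with*

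- *$O(\max_v W(\{v\}))$ vertices,*
- *size $O(\max_{uv\in E_L}W(\{u,v\}))$, and*
- *maximum degree $O(\max W(\{u,v\})/W(\{u\}))$, the maximum being over ordered adjacent pairs,*

*such that any network counting $f$ on them has cost at least $W^*$ on one of them.*

*Proof.* Fix $a\in V_L$. By Fact 2.1(c),

$$f(P_0\times K)-f(P_a\times K)=\sum_J\alpha_J\big(\hom(J,P_0)-\hom(J,P_a)\big)\hom(J,K).$$

The coefficient of $\hom(L,K)$ is nonzero by Lemma C.3. By invertibility, the sum is nonzero for some $K$ with at most $k$ vertices. A network counting $f$ must separate the resulting graphs $G_0$ and $G_a$, so Lemma C.2 applies. The three bounds follow by counting $z$-coordinates, since the other coordinates take $O(1)$ values. ∎

When the registers are themselves the members of the bramble, we call them an *embedding*. In that case $W^*=\prod_iN_i$.

**Lemma C.5.** *A basic graph of index $s$ has an embedding with $2s-1$ registers in which each edge meets at most $s$ registers. For cycles, we can also require that each vertex lies in exactly $s-1$ registers.*

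*Proof.* We list the registers.

- For $K_2$, take a single vertex.
- For $C_{2s-1}$, take all arcs of $s-1$ consecutive vertices. Two disjoint arcs miss only one vertex, so their union is connected. Each edge meets $s$ arcs.
- For $C_{2s}$, split one vertex of $C_{2s-1}$ into two adjacent vertices that lie in the same registers.
- For $K_{2,s}$ with sides $\{a,b\}$ and $\{c_1,\dots,c_s\}$, take $s-1$ copies of $\{a\}$ and the $s$ sets $\{b,c_i\}$.
- For $T$, take $\{a,c_1\}$, $\{a,c_2\}$, $\{b,c_1\}$, $\{b,c_2\}$ and $\{x,y\}$, together with two copies each of $\{a,x\}$ and $\{y,b\}$.

In the last two cases, any two registers intersect or are joined by an edge, and each edge meets exactly $s$ registers. ∎

**Lower bounds in Theorem 3.3.** The components of a quotient can be joined by identifying one vertex from each. This gives a connected quotient in which every former component is an induced subgraph. So both $s(F)$ and $\tau(F)$ are attained on connected quotients $L$. By Fact 2.1(a), Proposition C.4 applies to these.

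For (a), let $L$ contain an induced basic graph of index $s=s(F)$. Use the embedding of Lemma C.5 with all moduli equal to $N$. Any other edge of $L$ has at most one end in the basic graph, so it also meets at most $s$ registers. The two graphs have size $O(N^s)$ and force cost $N^{2s-1}$. Take $N$ to be a small constant times $m^{1/s}$, rounded down.

For (b) and (c), let $\mathsf{tw}(L)=\tau(F)$. By Seymour & Thomas (1993), $L$ has a bramble whose hitting sets all have at least $\mathsf{tw}(L)+1$ vertices. Use the singletons as registers, each with modulus $N$. The two graphs have $O(N)$ vertices and size $O(N^2)$, and they force cost $N^{\tau(F)+1}$. ∎

### C.2 Part 2: the structure of quotients

A *clique separator* is a clique, possibly empty, whose deletion leaves a disconnected graph. Recall that treewidth at most 2 is equivalent to having no $K_4$ minor.

**Lemma C.6.** *Let $\tau(F)\le2$, and let $A$ be a nonempty induced subgraph of a quotient $L$ of $F$. If $A$ has no clique separator, then it is a single vertex or a basic graph.*

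*Proof.* We first record an obstruction:

(∗) There is no coloring $V_A\to\{1,2,3,4\}$, proper or not, in which all six pairs of distinct colors occur on edges.

Suppose there were one. For each color, choose a vertex from each component of the subgraph induced by that color, and identify the chosen vertices. They are pairwise non-adjacent, so the result is a quotient of $L$, and hence of $F$. Each color class is now connected, which gives a $K_4$ minor. This proves (∗). In the colorings below, unspecified vertices get arbitrary colors.

Assume $A$ is not $K_1$, $K_2$ or a cycle. Since $A$ is 2-connected, it contains three internally disjoint paths between two vertices $a$ and $b$. No path in $A-\{a,b\}$ joins the interiors of two of them, as a shortest such path would complete a subdivision of $K_4$. At least two interiors are nonempty, so $\{a,b\}$ is a separator. Thus $a$ and $b$ are non-adjacent, and $A-\{a,b\}$ has $\ell\ge3$ components.

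By 2-connectivity, each component contains a neighbor of $a$ and a neighbor of $b$. Call a component *large* if it has at least two vertices. In a large component these two neighbors can be chosen distinct, since otherwise there would be a cut vertex. So each large component contains the interior of an $a$–$b$ path with at least two inner vertices. Color $a$ with 1 and $b$ with 2.

1. *No component is large.* Then $A=K_{2,\ell}$.

2. *At least two components are large.* Take such a path through each of two of them. On the first, give the inner vertex next to $a$ color 3 and the other inner vertices color 4. On the second, exchange the roles of 3 and 4. Give a third component color 1. This contradicts (∗).

3. *Exactly one component $D$ is large.* Give two singleton components $c_1,c_2$ the colors 3 and 4. This produces the pairs 13, 14, 23 and 24.

   Suppose $\ell\ge4$ or $|D|\ge3$. Then some vertex $z\notin\{a,b,c_1,c_2\}$ is adjacent to $a$ or $b$ and is not an end of some edge of $D$. If $\ell\ge4$, take a third singleton component. If $|D|\ge3$, at most one vertex meets all edges of $D$, while at least two vertices of $D$ have a neighbor in $\{a,b\}$. Color that edge to produce 34, and color $z$ to produce 12. This contradicts (∗).

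   Hence $\ell=3$ and $D=\{x,y\}$, where $axyb$ is a path. If both $ay$ and $bx$ were edges, then $a,b,x,y,c_1$ would form a subdivision of $K_4$. If just one were an edge, it would be a clique separator. Therefore $A=T$. ∎

### C.3 Part 3: matching networks

Fix a constant number of degree thresholds. The *class* of a vertex of $G$ records which thresholds its degree exceeds, and can be computed in one layer. Let $\lambda$ assign a class to each vertex of $L$. A *$\lambda$-homomorphism* from a subgraph of $L$ to $G$ is a homomorphism that respects these classes.

Call $B\subseteq V_L$ *$M$-cheap* if it lies in the vertex set of a subgraph of $L$ that has $O(M)$ $\lambda$-homomorphisms into each input graph.

**Lemma C.7.** *Suppose the inputs have size $O(M)$. Suppose that for every $\lambda$, the graph $L$ has a tree decomposition whose bags are $M$-cheap. Then a network of constant order, constant depth and cost $O(M)$ computes $\hom(L,\cdot)$.*

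*Proof.* Fix $\lambda$. For each bag, activate the $\lambda$-homomorphisms from its witnessing subgraph. A tuple can recognize from its view whether it is one of these. Then activate all tuples formed from their entries. This can be done by reordering entries through the view and dropping the last entry through the multiset in (1). It increases the cost by a constant factor. The restriction of every $\lambda$-homomorphism of $L$ to every bag is now active.

Root the decomposition and process it upward. An active assignment of a bag $B$ gets value 0 if it is not a $\lambda$-homomorphism of $L[B]$. Otherwise its value is a product over the children of $B$. Each factor is the sum of the values of the child's active assignments that agree with it on the common vertices. These sums are formed by dropping entries and are read through the view.

The values at the root sum to the number of $\lambda$-homomorphisms of $L$. Add these numbers over the constantly many choices of $\lambda$. ∎

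**Lemma C.8.** *Let $A$ be a basic graph of index $s$, and let the inputs have size at most $m$. For suitable thresholds and every $\lambda$, the graph $A$ has a tree decomposition with $m^{2-1/s}$-cheap bags.*

*Proof.* A condition on $\deg v$ below refers to the class $\lambda(v)$. We use three estimates:

- an edge can be mapped in at most $2m$ ways;
- a neighbor of an already mapped vertex of degree at most $\Delta$ can be mapped in at most $\Delta$ ways;
- a vertex of degree greater than $\Delta$ can be mapped in at most $2m/\Delta$ ways.

Put $\mu=m^{1/s}$, so that an edge costs $O(\mu^s)$ and the budget is $O(\mu^{2s-1})$. The case $A=K_2$ is immediate.

Suppose some vertex $v$ has $\deg v>\mu$ and $A-v$ is a tree. Then use the bags $\{v\}\cup e$ for the edges $e$ of this tree. Each costs $O(\mu^{s-1}\mu^s)$, as required. We may therefore assume that $\deg v\le\mu$ whenever $A-v$ is a tree.

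*Cycles.* All degrees are at most $\mu$. Split the cycle into two paths with at most $s$ edges each, and use their vertex sets as bags. Each costs $O(\mu^s\mu^{s-1})$.

*The graph $K_{2,s}$.* Here $\deg a,\deg b\le\mu$. Use the bags $\{a,c_1,\dots,c_s\}$ and $\{b,c_1,\dots,c_s\}$. Each is spanned by a star and costs $O(\mu^s\mu^{s-1})$.

*The graph $T$.* Again $\deg a,\deg b\le\mu$. An edge costs $O(\mu^5)$ and the budget is $O(\mu^9)$. Consider the path of bags

$$\{a,c_1,c_2,x\},\quad\{c_1,c_2,x,y\},\quad\{b,c_1,c_2,y\}.$$

The outer bags are spanned by stars and cost $O(\mu^7)$. If $\deg x\le\mu^2$ or $\deg y\le\mu^2$, extending one of the stars by the edge $xy$ covers the middle bag at cost $O(\mu^9)$. If $\deg c_1,\deg c_2>\mu^3$, the edge $xy$ and the two vertices $c_1,c_2$ cover it at cost $O(\mu^5\mu^2\mu^2)$.

In the remaining case, $\deg x>\mu^2$ and, by symmetry, $\deg c_1\le\mu^3$. Use instead the path of bags

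$$\{a,b,c_1,c_2\},\quad\{a,b,c_1,x\},\quad\{b,x,y\}.$$

The path $ac_1b$ costs $O(\mu^8)$. Adding a neighbor of $a$ covers either of the first two bags at cost $O(\mu^9)$. The edge $by$ and the vertex $x$ cover the last bag at cost $O(\mu^5\mu^3)$. ∎

**Upper bounds in Theorem 3.3.** By Fact 2.1(a), it suffices to compute $\hom(L,\cdot)$ for each quotient $L$. A constant number of networks can be run in parallel by concatenating features.

For (a), use all thresholds that Lemma C.8 needs for the induced basic subgraphs of $L$, and fix $\lambda$. We show by induction that every nonempty induced subgraph $A$ of $L$ has a tree decomposition with $m^{2-1/s(F)}$-cheap bags.

If $A$ has no clique separator, this follows from Lemmas C.6 and C.8, a single vertex being trivially cheap. Otherwise, $A$ is the union of two smaller induced subgraphs that intersect in a clique. Every tree decomposition has a bag containing any given clique. So we can join the two decompositions by an edge between such bags. Lemma C.7 now gives (a).

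For (b) and (c), take a tree decomposition of width at most $\tau(F)$. Each bag has at most $n^{\tau(F)+1}$ assignments, and a graph of size at most $m$ has at most $m$ vertices. Apply Lemma C.7. ∎

## Appendix D: Proofs of the Extensions

### D.1 Proof of Theorem 3.4

**Lower bounds.** By Fact 2.1(b), Proposition C.4 applies with $L=K_k$. The $k$ singletons form an embedding. With all moduli equal to $N$, the two graphs have size $O(N^2)$ and force cost $N^k$. This gives $\Omega(m^{k/2})$.

Now add the register $V_L$ with modulus $R$. For a constant $C\ge1$, the graphs have at most $CRN$ vertices and maximum degree at most $CN$. They force cost $RN^k$. Choosing $N=\lfloor d/C\rfloor$ and $R=\lfloor n/(CN)\rfloor\ge1$ gives $\Omega(nd^{k-1})$.

**Upper bounds.** Homomorphism counts multiply over the components of the pattern. So it suffices to treat a connected graph $L$ with $j$ vertices, where $2\le j\le k$. Take a maximal matching of $L$ with vertex set $S$. The set $U=V_L\setminus S$ is independent. We give a tree decomposition with $m^{j/2}$-cheap bags.

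- If $U=\emptyset$, use a single bag, which is spanned by the matching.
- If $|U|\ge2$, use the bags $S\cup\{x\}$ for $x\in U$. Each costs $O(m^{|S|/2+1})=O(m^{j/2})$.
- If $U=\{x\}$, choose a matching edge $uu'$ with $u$ adjacent to $x$.
  - If $u'$ is not adjacent to $x$, use the bags $V_L\setminus\{x\}$ and $V_L\setminus\{u'\}$. Each is spanned by a matching.
  - Otherwise, use a single bag, spanned by the triangle $xuu'$ and $(j-3)/2$ matching edges. It is cheap because the input has $O(m^{3/2})$ triangles (Itai & Rodeh, 1978).

Lemma C.7 gives cost $O(m^{k/2})$.

If $F$ is connected, every $L$ in Fact 2.1(b) is connected and has at most $nd^{k-1}$ homomorphisms into the input. A single bag then suffices. ∎

### D.2 Proof of Theorem 3.5

Put $s=\lceil k/2\rceil$.

**Lower bound.** Whether $F$ is the cycle or the path, $L=C_k$ is a quotient of $F$. Use the embedding of Lemma C.5 with moduli $N$, and add the register $V_L$ with modulus $R$. Then $W(\{v\})=RN^{s-1}$ for every vertex, and $W(\{u,v\})\le RN^s$ for every edge.

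For a constant $C\ge1$, Proposition C.4 gives graphs with at most $CRN^{s-1}$ vertices and maximum degree at most $CN$. They force cost $RN^{2s-1}$. Choose $N=\lfloor d/C\rfloor$ and $R=\lfloor n/(CN^{s-1})\rfloor$. The assumption $n\ge d^{s-1}$ ensures $R\ge1$, and the cost is $\Omega(nd^s)$.

**Upper bound.** Every quotient $L$ of $F$ is covered by a walk of length $k$. Split it into two walks of length at most $s$. Every edge of $L$ lies in one of them, so their vertex sets form a tree decomposition with two bags. Each bag is spanned by a connected subgraph on at most $s+1$ vertices, which has at most $nd^s$ homomorphisms into the input. Lemma C.7 and Fact 2.1(a) complete the proof. ∎
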